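\documentclass[11pt]{amsart}
\usepackage[text={16cm,22cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Flat}{\mathrm{Flat}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cald}{\mathcal{D}}

\title{Stacked Reticulations and the Ranks of Flattenings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the displayed tree model with $k$ states, the generic rank of a flattening is known to lie between $k^\ell$ and $k^c$, where $\ell$ is the largest parsimony score of the split on a displayed tree and $c$ is the size of a minimum edge cut. We show how far the rank can be from these bounds on binary networks. For fixed $\ell\geq 2$, the largest rank on networks with at most $s$ stacked reticulations has order exactly $s^{\ell-1}$, under every equivariant model with $k\geq 3$ whose group is not $2$-transitive. This includes the Kimura models and the general Markov model on four states. Under the remaining equivariant models, Jukes-Cantor among them, the largest rank is exactly $2k^2$ for $\ell=2$, and has order between $s^{\ell-2}$ and $s^{\ell-1}$ for $\ell\geq 3$. In particular, the network, the split and the number of states do not determine the generic rank. For binary networks without stacked reticulations we prove that $c\leq 3\ell-2$, which is best possible.
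\end{abstract}

\maketitle

\section{Introduction}

Rank conditions on flattenings are among the main algebraic tools of phylogenetics \cite{AR08}. On a binary tree they are completely understood. Under any equivariant model with $k$ states, the flattening along a split of the leaves has generic rank $k^\ell$, where $\ell$ is the parsimony score of the split \cite{CF11,SFB23}.

For networks under the displayed tree model, Casanellas and Fern\'andez-S\'anchez \cite{CF20} bounded the rank for splits that come from a tree clade. Sullivant \cite{Sul} viewed the model as a graphical model and obtained two bounds for all splits:
\begin{equation}\label{eq:known}
k^{\ell}\ \leq\ \text{generic rank}\ \leq\ k^{c}.
\end{equation}
Here $c$ is the least number of edges that separate the two sides of the split, and $\ell$ is the largest parsimony score on a displayed tree. Casanellas, Fern\'andez-S\'anchez, Gross, Hollering and Sullivant \cite{CFGHS} call $\ell$ the \emph{upper parsimony score}, and use ranks of flattenings to identify level-$1$ networks. To carry such arguments to higher levels, one would like to know whether either bound in \eqref{eq:known} is near the truth, and whether a combinatorial formula lying between them gives the rank for all models at once.

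In this paper we show that both questions have negative answers, and we measure the failure. The following example illustrates the results.

\begin{ex}\label{ex:intro}
The ladder of Figure~\ref{fig:ladder} extends, for each $n$, to a binary network with $2n+4$ leaves and a split with $\ell=2$ and $c\geq n+1$. For DNA models, the lower bound in \eqref{eq:known} is $16$ and the upper bound is at least $4^{n+1}$. Under the Kimura $2$-parameter model the generic rank lies between $n$ and $1024(n+3)$. Under the Jukes-Cantor model it is at most $32$ for every $n$.
\end{ex}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.8, every node/.style={circle, draw, inner sep=1.5pt, minimum size=17pt}]
\tikzset{edge/.style = {->,> = latex}}
\foreach \i in {1,2,3}{
 \node (x\i) at (0,1.4*\i) {$x_\i$};
 \node (y\i) at (2.2,1.4*\i+0.7) {$y_\i$};
 \node (u\i) at (-1.8,1.4*\i+0.4) {$u_\i$};
 \node (v\i) at (4,1.4*\i+1.1) {$v_\i$};
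 \draw[edge] (u\i) to (x\i);
 \draw[edge] (v\i) to (y\i);
 \draw[edge] (y\i) to (x\i);}
\node (a) at (0,0) {$a$};
\node (b) at (2.2,0) {$b$};
\draw[edge] (x1) to (a); \draw[edge] (y1) to (b);
\draw[edge] (x2) to (x1); \draw[edge] (x3) to (x2);
\draw[edge] (y2) to (y1); \draw[edge] (y3) to (y2);
\draw[edge] (x2) to (y1); \draw[edge] (x3) to (y2);
\end{tikzpicture}
\caption{The ladder of length $3$.}\label{fig:ladder}
\end{figure}

The growth is governed by stacked reticulations, which \cite{Sul} singles out as a source of nonidentifiability. On a binary network with $s$ stacked reticulations we prove that
\[
c\leq 3\ell-2+\lceil s/2\rceil \qquad\text{and}\qquad \rank\leq 2k^{3\ell-2}(s+4\ell)^{\ell-1}
\]
(Theorems~\ref{thm:cut} and~\ref{thm:upper}). The first inequality is attained for $s=0$ and every $\ell$. The exponent $\ell-1$ in the second is attained by every equivariant model with $k\geq3$ whose group is not $2$-transitive (Theorem~\ref{thm:ladder}). The other equivariant models are true exceptions. For them a determinantal cancellation bounds the rank by $2k^2$ when $\ell=2$, however large the cut is (Theorem~\ref{thm:two}). This constant is sharp, and the rank is again unbounded when $\ell=3$ (Theorem~\ref{thm:relay}). For these exceptional models and $\ell\geq3$ we determine the exponent only to within one.

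Some related work should be mentioned. The number $c$ is the hardwired parsimony score \cite{FIKS15}. Parsimony scores of different displayed trees are compared in terms of the level in \cite{DLW}. Gaps between generic ranks and minimum cuts also occur for tensor networks \cite{Cui16}, where the tensors do not have the special form of a reticulation. Our proofs borrow the flow network behind trek separation from Sullivant, Talaska and Draisma \cite{STD10}, the Lindstr\"om--Gessel--Viennot lemma \cite{GV85,Lin73}, and the random cluster description of equal input models (see \cite{CS17}).

Section~\ref{sec:background} fixes notation. Section~\ref{sec:treks} relates the upper parsimony score to families of treks, and Section~\ref{sec:upper} deduces the two upper bounds. Section~\ref{sec:examples} constructs the extremal networks. Section~\ref{sec:two} proves the bound $2k^2$.

\section{Background on the displayed tree model}\label{sec:background}

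A \emph{binary network} is a directed acyclic graph $G$ on a vertex set $V$ with a single root $\rho$, of outdegree $2$. Every other vertex is a \emph{leaf}, a \emph{tree vertex} or a \emph{reticulation}, with (indegree, outdegree) equal to $(1,0)$, $(1,2)$ or $(2,1)$ respectively. A \emph{stacked reticulation} is an edge that joins two reticulations. Throughout, $A|B$ is a partition of the leaves into two nonempty sets.

An \emph{upward path} is a directed path, possibly a single vertex, traversed backwards. Each vertex counts as its own ancestor and descendant. An edge \emph{enters} a set $U\subseteq V$ if its head is in $U$ and its tail is not, and $\delta(U)$ is the number of such edges.

Let $\Sigma=\{1,\dots,k\}$ with $k\geq2$. The parameters of the displayed tree model are a root distribution, a transition matrix $M^{uv}$ for each edge $u\to v$, and a probability vector $\pi^v$ on the parents of each vertex $v\neq\rho$. The joint distribution of the states $X_v\in\Sigma$ is the product of the root distribution and the factors
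\begin{equation}\label{eq:model}
p_v(x_v|x_{\pa(v)})=\sum_{u\in\pa(v)}\pi^v_u\,M^{uv}(x_v|x_u).
\end{equation}
A \emph{switching} keeps one incoming edge at each vertex other than the root. Expanding the product writes the distribution as a mixture over switchings. In a switching, the \emph{lineage} of a vertex is its unique upward path to the root. The flattening $\Flat(A,B)$ is the matrix with entries $P(X_A=x_A,X_B=x_B)$.

The \emph{equivariant model} of a permutation group $\Gamma$ on $\Sigma$ allows all $\Gamma$-invariant root distributions and all transition matrices with $M(gy|gx)=M(y|x)$ for $g\in\Gamma$. Its \emph{generic rank} is the largest rank that $\Flat(A,B)$ takes. Minors are polynomials in the parameters, so this rank is attained outside a set of measure zero. For the same reason, it does not change if we allow all complex equivariant matrices with row sums $1$.

\begin{defn}
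The \emph{parsimony score} of $A|B$ on a switching is the least number of its edges with differently labeled ends, over all $0/1$ labelings of $V$ that are $0$ on $A$ and $1$ on $B$. The \emph{upper parsimony score} $\ell$ is the largest parsimony score of a switching. The \emph{cut number} $c$ is the least number of edges of $G$ that meet every undirected path from $A$ to $B$.
\end{defn}

With these definitions, \eqref{eq:known} holds for every equivariant model on a binary network \cite[Section 7]{Sul}. For a fixed model, let $r(\ell,s)$ be the largest generic rank over all binary networks with at most $s$ stacked reticulations and all splits with upper parsimony score at most $\ell$.

\begin{defn}
A transition matrix is \emph{scalar} if $M(y|x)=\lambda\,\mathbf 1[x=y]+\nu(y)$ for some real $\lambda$ and $\nu(y)$. An equivariant model is \emph{scalar} if $k=2$ or $\Gamma$ is $2$-transitive.
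\end{defn}

Every transition matrix of a scalar model is scalar. The Jukes-Cantor model and all two-state models are scalar. The Kimura models, the strand symmetric model and the general Markov model with $k\geq3$ are not.

In a nonscalar model, the space of functions $\Sigma\to\mathbb C$ with sum zero is an orthogonal sum $V_1\oplus V_2$ of two nonzero $\Gamma$-invariant subspaces. For transitive $\Gamma$ this is \cite[Exercise 2.6]{Serre}. Otherwise the space contains a nonzero invariant function and has dimension $k-1\geq2$.

\section{Treks and the upper parsimony score}\label{sec:treks}

In this section we show that a small upper parsimony score forces few edges to enter the two sides of the split, although many edges may leave them.

\begin{defn}
A \emph{trek} consists of an upward path from a leaf in $A$ and an upward path from a leaf in $B$ that end at the same vertex. The paths are its \emph{$A$-leg} and \emph{$B$-leg}, and their common endpoint is its \emph{top}. A family of treks is \emph{sided-disjoint} if the $A$-legs are pairwise edge-disjoint and the $B$-legs are pairwise edge-disjoint. A vertex is \emph{shared} if it lies on some $A$-leg and some $B$-leg of the family.
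\end{defn}

\begin{lemma}\label{lem:tokens}
A sided-disjoint family of $t$ treks in a binary network has $t\leq2\ell-1$. If $t\geq2$ and some top has no shared proper descendant, then $t\leq2\ell-2$.
\end{lemma}

\begin{proof}
Put a red token at the start of each $A$-leg and a blue token at the start of each $B$-leg. These leaves are distinct. Process the vertices one at a time, children before parents. Each vertex will pass on at most one token, so it holds at most two when its turn comes.

If $v$ holds two tokens of different colors, remove both and record a \emph{collision}. Otherwise call a token at $v$ \emph{preferred} if it has followed its leg so far and the leg continues above $v$. Two tokens of one color cannot both be preferred, since $v$ would have two children, hence at most one incoming edge, and both legs would use it. If there is a preferred token, move it along its leg. If not, move any one token to any parent, when this is possible. Discard whatever remains at $v$.

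Suppose there are $m$ collisions. The routes of the colliding tokens form $m$ vertex-disjoint undirected paths from $A$ to $B$. They use at most one incoming edge at each vertex, so they lie in one switching. Each path contains a change of label, and hence $m\leq\ell$.

Say that a trek is \emph{broken} by the first collision involving one of its tokens. Until then its tokens follow their legs and are not discarded. If they both reach the top, they collide there. So every trek is broken, and each collision breaks at most two treks. After a collision that breaks two treks, a red token and a blue token are still present. Discarding never eliminates a color below the root, so a later collision must occur, at the root if not before. Thus the last collision breaks at most one trek, and $t\leq2m-1$.

For the second statement, process the descendants of the given top first. Tops are shared, so until the given top is reached all tokens stay on their legs and no collision occurs. The first collision is therefore at that top, between the two tokens of its trek. It breaks only one trek, and it is not the last collision because $t\geq2$. Hence $t\leq2m-2$.
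\end{proof}

\begin{prop}\label{prop:sides}
Let $G$ be a binary network with $s$ stacked reticulations. There are disjoint vertex sets $U\supseteq A$ and $U'\supseteq B$ such that
\begin{enumerate}
\item $\delta(U)+\delta(U')\leq2\ell-1$, and
\item the number of edges leaving $U$ plus the number leaving $U'$ is at most $s+4\ell-2$.
\end{enumerate}
\end{prop}

\begin{proof}
We use an edge version of the flow network in \cite{STD10}. Take two copies of $G$ with unit capacities, and reverse the edges of the first. Join each vertex of the first copy to its twin in the second by an arc of infinite capacity. An integral flow from $A$ in the first copy to $B$ in the second decomposes into sided-disjoint treks. By Lemma~\ref{lem:tokens} there is a cut of capacity at most $2\ell-1$. Let $U$ be the part of the first copy on the source side, and $U'$ the part of the second copy on the sink side. These sets are disjoint because the capacity is finite, and the capacity is $\delta(U)+\delta(U')$. This proves (1).

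Let $W=V\setminus(U\cup U')$. Suppose that $i$ edges enter $W$, that $o$ edges leave $W$, and that $d$ edges join $U$ and $U'$. Then $o+d\leq2\ell-1$, and the number in (2) is $i+d$. Since $W$ contains no leaf, summing indegree minus outdegree over $W$ gives
\[
i-o\leq\#\{\text{reticulations in }W\}-\#\{\text{tree vertices in }W\}.
\]
The child of a reticulation in $W$ is outside $W$, or is a reticulation, or is a tree vertex in $W$. The first case occurs at most $o$ times and the second at most $s$ times. In the third case, distinct reticulations have distinct children. So $i-o\leq o+s$, and $i+d\leq2(o+d)+s$.
\end{proof}

\section{Upper bounds from stacked reticulations}\label{sec:upper}

Proposition~\ref{prop:sides} has two consequences. The first compares the two sides of \eqref{eq:known}.

\begin{thm}\label{thm:cut}
In a binary network with $s$ stacked reticulations, every split satisfies
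\[
c\leq3\ell-2+\lceil s/2\rceil .
\]
\end{thm}

\begin{proof}
The edges with exactly one end in $U$ separate $A$ from $B$, and so do the edges with exactly one end in $U'$. Adding the two estimates of Proposition~\ref{prop:sides} gives $2c\leq6\ell-3+s$.
\end{proof}

So without stacked reticulations, the generic rank lies between $k^{(c+2)/3}$ and $k^c$, and also between $k^\ell$ and $k^{3\ell-2}$. For large $s$, the bound $k^c$ can be exponential in $s$. It can be replaced by a polynomial, because in any one switching only a few lineages pass between the two sides.

\begin{thm}\label{thm:upper}
Let $G$ be a binary network with $s$ stacked reticulations. For every split and every choice of parameters of the displayed tree model with $k$ states,
\[
\rank\Flat(A,B)\leq2k^{3\ell-2}(s+4\ell)^{\ell-1}.
\]
\end{thm}

\begin{proof}
Take $U$, $U'$ and $W$ as in Proposition~\ref{prop:sides} and its proof. Let $S$ and $S'$ be the sets of tails of the edges entering $U$ and $U'$ respectively. Let $Q$ be the set of tails of the edges leaving $U$ or leaving $U'$. Then $\#S+\#S'\leq2\ell-1$ and $\#Q<s+4\ell$. Write $\phi_U(x_U|x_S)$ for the product of the factors of the joint distribution that belong to vertices of $U$, and similarly $\phi_{U'}(x_{U'}|x_{S'})$.

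Expand the factors \eqref{eq:model} at the vertices of $W$ only. This writes $\Flat(A,B)$ as a convex combination of matrices $F_\sigma$, where $\sigma$ chooses a parent for each non-root vertex of $W$. From each vertex of $S\cup S'$, follow the chosen edges upward until $U\cup U'$ or the root is reached. Let $T_\sigma$ be the set of vertices of $U\cup U'$ at which these paths stop, including the paths of length zero. Then $T_\sigma\subseteq Q$ and $\#T_\sigma\leq2\ell-1$. Hence $T_\sigma$ has at most $\ell-1$ elements in $U$, or at most $\ell-1$ elements in $U'$.

Consider the first case, and put $T=T_\sigma\cap U$. In the formula for $F_\sigma$, the factors at vertices of $W$ that lie on none of these paths sum to $1$, working from children to parents. The remaining factors outside $U$ depend on $x_U$ only through $x_T$. So every column of $F_\sigma$ is a linear combination of the vectors
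\[
\Big(\sum_{x_{U\setminus(A\cup T)}}\phi_U(x_U|x_S)\Big)_{x_A\in\Sigma^A},\qquad x_S\in\Sigma^S,\quad x_T\in\Sigma^T .
\]
These vectors depend on $\sigma$ only through $T$. As $T$ ranges over the subsets of $Q\cap U$ of size at most $\ell-1$, their total number is at most $k^{2\ell-1}k^{\ell-1}(\#Q+1)^{\ell-1}$. This bounds the rank of the contribution of all $\sigma$ in the first case. The same argument with rows bounds the contribution of the others.
\end{proof}

\section{Networks with flattenings of large rank}\label{sec:examples}

This section shows that the results of Section~\ref{sec:upper} cannot be improved much. All the examples come from one construction.

A \emph{gadget} is a directed acyclic graph $\cald$ in which each source has one child and is marked \emph{left} or \emph{right}, and each sink is assigned to $A$ or $B$. We complete it to a binary network $G(\cald)$ as follows.
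\begin{itemize}
\item Give each left source a new leaf child in $A$, and each right source a new leaf child in $B$.
\item Make the left sources and one more leaf $a^*\in A$ the tips of a rooted binary tree. Do the same with the right sources and a leaf $b^*\in B$. Join the two trees at a new root.
\item Replace each vertex with $d\geq2$ parents by a chain of $d-1$ reticulations. Follow the chain by a tree vertex if the vertex had two children, and by a leaf if it was a sink.
\end{itemize}
No vertex in our gadgets has more than two children, and none has exactly one parent and one child. Any parameters on the graph before the last step can be realized after it, by putting identity matrices on the new edges (compare \cite[Section 5]{Sul}). So we compute with $\cald$ itself.

In a switching, call a sink \emph{misplaced} if it is in $A$ and its lineage reaches a right source, or it is in $B$ and its lineage reaches a left source.

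\begin{lemma}\label{lem:score}
If no switching of $\cald$ has more than $m$ misplaced sinks, then $\ell\leq m+1$ on $G(\cald)$.
\end{lemma}

\begin{proof}
Fix a switching of $G(\cald)$. Label the root and the left tree $0$, and the right tree $1$. Give every other non-leaf vertex the label of the source on its lineage. The label changes only on one edge at the root and on the edges into misplaced leaves.
\end{proof}

To bound ranks from below, let $\Pi_0$ be the matrix with all entries $1/k$. Put $\Pi_0$ on the edges into the sources, and the identity on the edges from the sources to their new leaves. The states of the sources are then independent, uniform and observed. Let each vertex of $\cald$ choose its parent uniformly, and write $\pi_e$ for the probability of the edge $e$. Matrices act on functions by $(M\chi)(x)=\sum_yM(y|x)\chi(y)$, and $\langle\chi\rangle$ is the average of $\chi$ over $\Sigma$.

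\begin{lemma}\label{lem:paths}
For each sink $z$, let $\chi_z$ be a function with $M^e\chi_z=(\omega_e(z)/\pi_e)\chi_z$ for every edge $e$ of $\cald$. Let $J$ be a set of sources whose size is the number of sinks, and let $\langle\theta_j\rangle=0$ for $j\in J$. Then
\[
\E\Big[\prod_z\chi_z(X_z)\prod_{j\in J}\theta_j(X_j)\Big]=\sum\prod_z\Big(\langle\chi_z\theta_{j(z)}\rangle\prod_{e\in P_z}\omega_e(z)\Big),
\]
where the sum is over all systems of vertex-disjoint upward paths $P_z$ from the sinks $z$ to sources $j(z)\in J$.
\end{lemma}

\begin{proof}
Condition on the switching. A source in $J$ that lies on the lineage of no sink contributes an independent factor of mean zero. In the remaining switchings the lineages reach distinct sources, so they are disjoint. Each edge $e$ of $P_z$ then contributes its probability $\pi_e$ and its eigenvalue $\omega_e(z)/\pi_e$. The same calculation applies formally to complex parameters.
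\end{proof}

The left side is the value of the bilinear form $\Flat(A,B)$ on a function of $x_A$ and a function of $x_B$. So a matrix of such values has rank at most $\rank\Flat(A,B)$, provided its rows are indexed by the left part of $J$ and its columns by the right part.

\begin{defn}
The \emph{ladder} of length $n$ has vertices $x_1,y_1,x_2,y_2,\dots,x_n,y_n$, and each has the next two in this list as parents, as far as they exist. In addition, $x_i$ has a left source $u_i$ as a parent, and $y_i$ has a right source $v_i$ as a parent. The sinks are a child $a\in A$ of $x_1$ and a child $b\in B$ of $y_1$.
\end{defn}

\begin{thm}\label{thm:ladder}
Let $\cald$ consist of $m\geq1$ disjoint ladders of length $n$. Then $G(\cald)$ has $2m(n-1)$ stacked reticulations, $\ell\leq m+1$ and $c\geq mn+1$. Under every nonscalar equivariant model, the generic rank is at least $n^m$. Consequently, for these models and all $\ell\geq2$,
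\[
\Big(\frac{s}{2\ell-2}\Big)^{\ell-1}\leq r(\ell,s)\leq2k^{3\ell-2}(s+4\ell)^{\ell-1}.
\]
\end{thm}

\begin{proof}
Each ladder has $2n-2$ vertices with three parents, and each of them gives one stacked reticulation. The paths $u_i,x_i,y_i,v_i$, extended to the leaves at $u_i$ and $v_i$, and the path from $a^*$ to $b^*$ through the root, are disjoint. So $c\geq mn+1$.

We claim that $a$ and $b$ are never both misplaced. If their lineages meet inside the ladder, they reach the same source and the claim holds. Otherwise, they start at consecutive terms of the list. The lineage at the earlier term cannot move to the next term, so it either moves to a source or advances by two terms. Repeating this, the lineage of $a$ stays on the $x_i$ and that of $b$ stays on the $y_i$ until one of them moves to a source. That one is not misplaced. Lemma~\ref{lem:score} now gives $\ell\leq m+1$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spaces $V_1$ and $V_2$ of Section~\ref{sec:background}. Choose $\chi_a\in V_1$ and $\chi_b\in V_2$ with $\langle|\chi_a|^2\rangle=\langle|\chi_b|^2\rangle=1$. The matrices
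\[
M^e=\Pi_0+\frac{\omega_e(a)}{\pi_e}\,\Pi_1+\frac{\omega_e(b)}{\pi_e}\,\Pi_2
\]
are equivariant and have row sums $1$, for any choice of the weights. Take $\omega_e(a)=1$ on the edges $x_1\to a$, $x_{i+1}\to x_i$ and $u_i\to x_i$, and $\omega_e(a)=0$ on the others. Take $\omega_e(b)=0$ on the edges $x_{i+1}\to x_i$, $\omega_e(b)=-1$ on the edges $y_i\to x_i$, and $\omega_e(b)=1$ on the others.

Apply Lemma~\ref{lem:paths} to one ladder, with $J=\{u_i,v_j\}$, $\theta_{u_i}=\overline{\chi_a}$ and $\theta_{v_j}=\overline{\chi_b}$. By the claim, $a$ must be joined to $u_i$ and $b$ to $v_j$. The only path of nonzero weight for $a$ is $a,x_1,\dots,x_i,u_i$. For each $h=2,\dots,j$, the path for $b$ goes from $y_{h-1}$ to $y_h$ either directly, with weight $1$, or through $x_h$, with weight $-1$. The second option is available only when $h>i$. The expectation is therefore
\[
\prod_{h=2}^{j}\big(1-\mathbf 1[h>i]\big)=\mathbf 1[j\leq i].
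\]
This $n\times n$ matrix is invertible. With $m$ ladders we get its $m$-th Kronecker power, which has rank $n^m$.

For the last statement take $m=\ell-1$ and $n=\lfloor s/2m\rfloor+1$, and use Theorem~\ref{thm:upper}.
\end{proof}

The case $m=1$ is the network of Example~\ref{ex:intro}. It also shows that the coefficient of $s$ in Theorem~\ref{thm:cut} is best possible.

The proof gave different weights to the two lineages, which scalar models do not allow. For those models we pass one extra lineage through all the gadgets in turn. This raises the bound on $\ell$ by only one.

\begin{thm}\label{thm:relay}
Under every equivariant model, and for all $\ell\geq3$,
\[
r(\ell,s)\geq\Big(\frac{s}{2\ell-4}\Big)^{\ell-2}.
\]
\end{thm}

\begin{proof}
Let $m=\ell-2$ and $n=\lfloor s/2m\rfloor+2$. A \emph{block} has sinks $a\in A$ and $b\in B$, left sources $u_1,\dots,u_n$, right sources $v_1,\dots,v_n$, and further vertices $z,x_1,\dots,x_n,y_1,\dots,y_{n+1}$. For $1\leq i\leq n$ the parents are
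\[
\pa(a)=\pa(z)=\{x_1,\dots,x_n\},\quad \pa(x_i)=\{u_i,y_{i+1}\},\quad \pa(b)=\{y_1\},\quad \pa(y_i)=\{v_i,y_{i+1}\}.
\]
Take $m$ blocks, and identify the vertex $y_{n+1}$ of each with the vertex $z$ of the next. The first $z$ is a sink in $A$. The last $y_{n+1}$ gets a new left source $u_0$ as its parent. The completed network has $2m(n-2)\leq s$ stacked reticulations, all coming from the vertices $a$ and $z$.

If $b$ is misplaced, then its lineage contains all of $y_1,\dots,y_{n+1}$. The lineage of $a$ in the same block then reaches some $u_i$ or joins that of $b$, so $a$ is not misplaced. Thus at most $m+1$ sinks are misplaced, and the upper parsimony score is at most $m+2=\ell$.

Choose a real function $\chi$ with $\langle\chi\rangle=0$ and $\langle\chi^2\rangle=1$, and use it for every $\chi_z$ and $\theta_j$. Take $M^e=\Pi_0+\pi_e^{-1}(I-\Pi_0)$, so that all weights are $1$. Let $J$ consist of $u_0$ together with one $u_i$ and one $v_j$ from each block. The expectation in Lemma~\ref{lem:paths} then counts the systems of disjoint paths.

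Only the three paths from $a$, $b$ and $z$ visit the first block below $y_{n+1}$. Two of them end at $u_i$ and $v_j$, and the third passes through $y_{n+1}$. By induction the same holds in every block. The path from $b$ cannot reach $u_i$. If it went on to $y_{n+1}$ it would block $v_j$, so it ends at $v_j$. One of the paths from $a$ and $z$ passes through $x_i$ to $u_i$. The other passes through some $x_h$ with $h\neq i$ to $y_{h+1}$, which requires $h\geq j$. So each block contributes the factor
\[
2\,\#\{h:\ h\neq i,\ j\leq h\leq n\}=2\sum_{h=1}^n\mathbf 1[i\neq h]\,\mathbf 1[h\geq j].
\]
Since $n\geq2$, this matrix is a product of two invertible matrices. Its $m$-th Kronecker power has rank $n^m$.
\end{proof}

We finish with two examples that have no stacked reticulations.

\begin{prop}\label{prop:diamond}
For every $\ell\geq1$, some binary network without stacked reticulations has a split with upper parsimony score $\ell$ and $c=3\ell-2$.
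\end{prop}

\begin{proof}
Take $\ell-1$ disjoint copies of the gadget with sinks $a\in A$ and $b\in B$, left sources $u_1,u_2$, right sources $v_1,v_2$, and
\begin{gather*}
\pa(a)=\{z_1,z_2\},\qquad\pa(b)=\{z_1,z_3\},\qquad\pa(z_1)=\{z_2,z_3\},\\
\pa(z_2)=\{u_1,z_4\},\qquad\pa(z_3)=\{v_1,z_4\},\qquad\pa(z_4)=\{u_2,v_2\}.
\end{gather*}
If the lineages of $a$ and $b$ are disjoint inside the gadget, then the first contains $z_2$ and the second contains $z_3$. They cannot both continue to $z_4$, so $a$ and $b$ are not both misplaced. Hence the upper parsimony score is at most $\ell$.

In the binary network, $z_i$ becomes a reticulation $z_i^+$ above a tree vertex $z_i^-$, and no reticulations are stacked. Each copy contains three disjoint paths from $A$ to $B$. One joins $a$ to $b$ through $z_1^-$. The others run through $u_2,z_4^+,v_2$ and through $u_1,z_2^+,z_2^-,z_1^+,z_3^-,z_3^+,v_1$. Together with the path from $a^*$ to $b^*$, they give $c\geq3\ell-2$. Theorem~\ref{thm:cut} forces equality in both bounds.
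\end{proof}

\begin{ex}\label{ex:spider}
Let $\cald$ have a left source $u$ and a right source $v$ with a common child, whose children are the sinks $a\in A$ and $b\in B$. Then $G(\cald)$ has six leaves and one reticulation, and $\ell\leq2$ by Lemma~\ref{lem:score}. Use the uniform root distribution, reticulation probabilities $1/2$, the matrix $\Pi_0$ on the edges into $u$ and $v$, and the identity elsewhere. The flattening is block diagonal, with one block for each common state of $a^*,b^*$ and each common state $x$ of $a,b$. The block has entries proportional to $\mathbf 1[x_u=x]+\mathbf 1[x_v=x]$, so it has rank $2$. Thus $r(2,0)\geq2k^2$ in every equivariant model.
\end{ex}

\section{Splits of score two in scalar models}\label{sec:two}

The ladders have unbounded rank under every nonscalar equivariant model. In this section we prove that no network with $\ell=2$ has this behavior under a scalar model.

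\begin{thm}\label{thm:two}
Let $A|B$ be a split of a binary network with $\ell\leq2$. If every transition matrix is scalar, then $\rank\Flat(A,B)\leq2k^2$. In particular, every scalar equivariant model has $r(2,s)=2k^2$ for all $s\geq0$.
\end{thm}

The idea is that any such network resembles the ladder, in that it has two distinguished lineages that cannot cross. Call a vertex \emph{red} if all leaves below it are in $A$, \emph{blue} if they are all in $B$, and \emph{mixed} otherwise. An edge \emph{precedes} another if some directed path uses the first and later the second.

\begin{lemma}\label{lem:structure}
Suppose that $\ell\leq2$ and $c\geq2$. After possibly exchanging $A$ and $B$, there is an edge $e$ with a red head and an edge $e'$ with a blue head for which the following holds. Let $H$ be the set of vertices that have a directed path to a leaf avoiding $e$ and $e'$, and let $W=V\setminus H$. Then $H$ has disjoint subsets $L\supseteq A$ and $R\supseteq B$, containing the heads of $e$ and $e'$ respectively, such that:
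\begin{enumerate}
\item Each of $L$ and $R$ is joined to the rest of $H$ by exactly one edge other than $e$ and $e'$. Neither $e$ nor $e'$ precedes that edge.
\item There is no pair of vertex-disjoint upward paths, one from the tail of $e$ to $R$ and one from the tail of $e'$ to $L$, whose vertices other than the last all lie in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof we add a \emph{stem}, an extra edge with head $\rho$ and no tail. It counts in $\delta(U)$ when $\rho\in U$. The function $\delta$ is submodular. So in a family of sets closed under union and intersection, it has a unique smallest and a unique largest minimizer. Fix a mixed vertex $w$ with no mixed child. It has one red child and one blue child.

\smallskip
\emph{Step 1: the set $L$.}
Consider the sets $U$ with $A\subseteq U$ and $w\notin U$. A path from $w$ to $A$ enters such a set by an edge with a red head. Suppose this were the only edge entering $U$. Then every vertex of $U$ would lie below it, and so be red. No edge could leave $U$, because a path from its head to $A$ would have to reenter $U$ and close a directed cycle. This would give $c=1$. So $\delta(U)\geq2$. The red and mixed vertices other than $w$ form such a set with $\delta\leq2$. Let $L$ be the smallest such set with $\delta(L)=2$.

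Let $q\in L$. Send flow upward from $A$, with unit capacities on the edges. Let the sinks be $w$, with infinite capacity, and the stem and $q$, each with capacity one. A cut $U$ of finite capacity has capacity $\delta(U)+\mathbf 1[q\in U]$, which is at least $3$ by the choice of $L$. At most one unit can reach $w$. We conclude:
\begin{itemize}
\item[$(*)$] For each $q\in L$ there are three edge-disjoint upward paths from $A$, ending at $w$, in the stem, and at $q$.
\end{itemize}
The first two paths each use one of the two edges entering $L$, so the third stays in $L$.

Define $L'$ in the same way from $B$. If $q\in L\cap L'$, then $(*)$ gives three sided-disjoint treks with tops $w$, $\rho$ and $q$. Shared vertices are mixed, so $w$ has no shared proper descendant. Lemma~\ref{lem:tokens} would give $3\leq2\ell-2$. Hence $L\cap L'=\emptyset$.

\smallskip
\emph{Step 2: the edges $e$ and $e'$.}
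One of the two edges entering $L$ has a red head. If it precedes the other, then that one has a red head too. So we can name them $e$ and $f$ in such a way that $e$ has a red head and does not precede $f$. Name the edges $e'$ and $f'$ entering $L'$ in the same way, with the head of $e'$ blue. By $(*)$, the head of $f$ is not blue and the head of $f'$ is not red. Therefore neither $e$ nor $e'$ precedes $f$ or $f'$. Exchanging $A$ and $B$ if necessary, we may also assume that $f$ does not precede $f'$. In particular, $f$ is not the stem.

By $(*)$, $L$ and $L'$ are contained in $H$. Let $G_H$ be the graph induced on $H$, with the stem and without $e$ and $e'$. Every edge with head in $H$, other than $e$ and $e'$, belongs to $G_H$.

Suppose that an edge of $G_H$ leaves $L$. Continued to a leaf in $G_H$, it gives a path that uses $f$ or $f'$. An upward path from its tail leaves $L$ by $e$ or $f$. So one of $e,f$ precedes one of $f,f'$, which is impossible. Hence $f$ is the only edge of $G_H$ between $L$ and $H\setminus L$. This proves (1) for $L$.

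Let $D$ be the set of ancestors of the tail of $f'$, with $D=\emptyset$ if $f'$ is the stem. None of $e,e',f,f'$ precedes $f'$. So $D\subseteq H\setminus(L\cup L')$, and no edge except the stem enters $D$.

\smallskip
\emph{Step 3: the set $R$.}
Consider the sets $Z$ with $L\subseteq Z\subseteq H\setminus L'$, and let $\delta_H(Z)$ count the entering edges in $G_H$. An upward path through $f$ to the stem lies in $G_H$, so $\delta_H(Z)\geq1$. Also $\delta_H(L)=1$. Let $Z$ be the largest such set with $\delta_H(Z)=1$, let $g$ be the edge entering it, and put $R=H\setminus Z\supseteq L'$.

Suppose that $g$ is the stem. Then $\delta_H(Z\cup D)=1$, so $D\subseteq Z$. A vertex of $H\setminus L'$ has a path in $G_H$ to $A$, or lies in $D$. In both cases it belongs to $Z$. Thus $R=L'$, and $f'$ is the only edge of $G_H$ between $Z$ and $R$.

Suppose that $g$ is not the stem. Then $g$ equals or precedes $f$. Assume that an edge of $G_H$ leaves $Z$. Its tail is not in $L$, by Step 2. An upward path from that tail cannot use $e$ or $e'$ while it stays in $Z$, so it leaves $Z$ by $g$. Hence $g$ precedes the edge. Continue the edge to a leaf in $G_H$. This path cannot reenter $Z$ by $g$, so it ends in $B$ and uses $f'$. The tail of $g$ is then in $D$, and $\delta_H(Z\cup D)=1$, contradicting the maximality of $Z$. So $g$ is the only edge of $G_H$ between $Z$ and $R$. In both cases (1) holds for $R$.

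\smallskip
\emph{Step 4: there is no crossing.}
Suppose that paths as in (2) exist, ending at $p\in R$ and $q\in L$. In $G_H$, send flow upward from $L$, with infinite supply, and from $p$, with supply one. Let the sinks be $L'$, with infinite capacity, and the stem. A cut $Z'$ of finite capacity has capacity $\delta_H(Z')+\mathbf 1[p\notin Z']$, which is at least $2$ by the maximality of $Z$. So there are two edge-disjoint upward paths, one beginning with $f$ and one beginning at $p$, each ending in $L'$ or in the stem.

At least one of them ends at a vertex $u\in L'$. Choose $u$ so that it is not a proper ancestor of the end of the other path. Then the other path can be extended to $\rho$ without using an edge of the first. Apart from the head of $f$, both paths lie in $H\setminus L$.

Apply $(*)$ to $q\in L$ and to $u\in L'$, and stop each path when it leaves $L$ or $L'$. Then extend the paths as follows.
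\begin{itemize}
\item The path through $e$ continues through $W$ to $p$, and then along the path beginning at $p$.
\item The path through $f$ continues along the path beginning with $f$.
\item The path through $e'$ continues through $W$ to $q$.
\item The path through $f'$ continues through $D$ to $\rho$. If $f'$ is the stem, it simply ends at $\rho$.
\end{itemize}
We now have three $A$-legs and three $B$-legs, ending at $q$, $u$ and $\rho$. The $A$-legs are edge-disjoint, as one sees by considering separately the edges with heads in $L$, in $W$ and in $H\setminus L$. The same holds for the $B$-legs, using $L'$, $W$ and $D$.

By Step 2, each descendant of $q$ lies in $L\cup W$ or is blue. No blue vertex is on an $A$-leg. The only vertex of $L$ on a $B$-leg is $q$. No vertex of $W$ is shared, since the two given paths are disjoint. So $q$ has no shared proper descendant, and Lemma~\ref{lem:tokens} gives $3\leq2\ell-2$, a contradiction.
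\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $c=1$, the rank is at most $k$ by \eqref{eq:known}. So assume $c\geq2$, and use the notation of Lemma~\ref{lem:structure}.

With scalar matrices, each factor of the joint distribution, including the root distribution, has the form
\[
\sum_{u\in\pa(v)}\omega_{uv}\mathbf 1[x_v=x_u]+\nu_v(x_v),\qquad\text{where}\quad\sum_u\omega_{uv}+\sum_x\nu_v(x)=1 .
\]
The minors of the flattening are polynomials in $\omega$ and $\nu$. It therefore suffices to treat the case where these numbers are all positive. Then each vertex $v$ independently chooses either an edge $u\to v$, with probability $\omega_{uv}$, or a state $x$, with probability $\nu_v(x)$. The value $X_v$ is found by following the choices upward from $v$ until a state is chosen.

For $v\in H$, follow the choices until a state or one of the edges $e,e'$ is chosen. Call the result $\xi_v\in\Sigma\cup\{e,e'\}$. It depends only on the choices in $H$. Let $Y$ and $Y'$ be the values of $\xi$ at the tails of the edges that join $L$ and $R$ to the rest of $H$. By Lemma~\ref{lem:structure}(1), they take values in $\Sigma$. Given $Y$, the values of $\xi$ on $L$ are independent of its values on $H\setminus L$. Indeed, on the side of the joining edge that contains its tail, $\xi$ depends only on the choices there. On the other side, it depends only on the choices there and on $Y$. The same statement holds for $Y'$ and $R$.

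Next, follow the choices from the tails of $e$ and $e'$, each until a vertex of $H$ or a state is reached. Let $K(p,q)$ be the probability that the results are $p$ and $q$, and let $K_1$ and $K_2$ be the marginals of $K$. The results depend only on the choices in $W$. When $p$ is a state, put $X_p=p$. A vertex $p$ that can occur as a result is an ancestor of the tail of $e$ or $e'$. By acyclicity and the colors of the two heads, it is a descendant of neither head, so $X_p=\xi_p$. All sums below run over results that can occur.

For distinct $p,q\in H$, the number $K(p,q)$ is the total $\omega$-weight of the pairs of vertex-disjoint upward paths through $W$ from the two tails to $p$ and $q$. The Lindstr\"om--Gessel--Viennot lemma for two paths says that
\[
K(p,q)-K(q,p)=K_1(p)K_2(q)-K_2(p)K_1(q).
\]
So by Lemma~\ref{lem:structure}(2), for $p\in L$ and $q\in R$,
\begin{equation}\label{eq:lgv}
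K(q,p)=0\qquad\text{and}\qquad K(p,q)=K_1(p)K_2(q)-K_2(p)K_1(q).
\end{equation}

Let $\varphi$ and $\psi$ be real functions on $\Sigma^A$ and $\Sigma^B$. The vector $\xi_A$ does not contain $e'$, and $\xi_B$ does not contain $e$. For $x\in\Sigma$, let $\Phi(x)$ be the value of $\varphi$ at $\xi_A$ with $e$ replaced by $x$. Let $\Psi(x)$ be the value of $\psi$ at $\xi_B$ with $e'$ replaced by $x$. Then
\begin{equation}\label{eq:form}
\varphi^{T}\Flat(A,B)\,\psi=\sum_{p,q}K(p,q)\,\E[\Phi(X_p)\Psi(X_q)].
\end{equation}
Put $\tilde\Phi(x)=\Phi(x)-\Phi(1)$ and $\tilde\Psi(x)=\Psi(x)-\Psi(1)$. We restrict $\varphi$ and $\psi$ by requiring
\[
\E[\tilde\Phi(x)\,|\,Y]=0\quad\text{and}\quad\E[\tilde\Psi(x)\,|\,Y']=0\qquad\text{for }x=2,\dots,k .
\]
These are at most $k(k-1)$ linear conditions on each function. So the restriction lowers the rank of the bilinear form by at most $2k(k-1)$.

By conditional independence, $\tilde\Phi(x)$ is now orthogonal to every function of $\xi_{H\setminus L}$, and $\tilde\Psi(x)$ is orthogonal to every function of $\xi_{H\setminus R}$. Consider the expansion
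\[
\E[\Phi(X_p)\Psi(X_q)]=\E[\Phi(1)\Psi(1)]+\E[\tilde\Phi(X_p)\Psi(1)]+\E[\Phi(1)\tilde\Psi(X_q)]+\E[\tilde\Phi(X_p)\tilde\Psi(X_q)].
\]
The second term vanishes unless $p\in L$. The third vanishes unless $q\in R$. The fourth vanishes unless one of $p,q$ is in $L$ and the other is in $R$. For $i=1,2$, define
\[
\Phi_i=\sum_{p\in L}K_i(p)\tilde\Phi(X_p),\qquad\Psi_i=\sum_{q\in R}K_i(q)\tilde\Psi(X_q).
\]
Substituting \eqref{eq:lgv} into \eqref{eq:form} gives
\[
\varphi^{T}\Flat(A,B)\,\psi=\E\big[(\Phi(1)+\Phi_1)(\Psi(1)+\Psi_2)\big]-\E[\Phi_2\Psi_1].
\]
In each expectation, the first factor is linear in $\varphi$ and depends only on $\xi_L$. The second is linear in $\psi$ and depends only on $\xi_R$. Conditioning on $Y$ writes each expectation as a sum of $k$ forms of rank at most one. Therefore
\[
\rank\Flat(A,B)\leq2k+2k(k-1)=2k^2 .
\]
Example~\ref{ex:spider} attains this value with no stacked reticulations.
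\end{proof}

For scalar models and $\ell\geq3$, Theorems~\ref{thm:upper} and~\ref{thm:relay} place the order of $r(\ell,s)$ between $s^{\ell-2}$ and $s^{\ell-1}$. Theorem~\ref{thm:two} shows that the smaller exponent is the right one for $\ell=2$. We do not know whether it is the right one for every $\ell$.

\end{document}
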